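# How Slowly Can the Restricted Chase Grow? A Gap Theorem and Random Critical Databases for Single-Head Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the skolem chase of a rule set terminates on all databases, then the height of its terms is bounded by a constant. Under the restricted chase, the height can instead grow with the database. We ask how slow this growth can be, measured in the worst case over all databases with $n$ constants and all orders of rule application. For single-head rules whose generating rules have at most $m\ge 2$ frontier variables, we prove that the height is either bounded or at least $(1-o(1))\log_m\log\log n$. For every such $m$, we construct an all-instance terminating single-head rule set whose height is $\log_m\log\log n+O(1)$. The lower bound comes from a new kind of critical database, obtained by making random holes in the full database. If heads may have two atoms, the gap disappears: the height can be unbounded and yet stay, up to an additive constant, below any given computable, nondecreasing, unbounded function.

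**Keywords:** Existential Rules, Restricted Chase, Bounded Rule Sets, Critical Databases, Gap Theorems

## 1 Introduction

The chase answers queries over a database and a set of existential rules by adding atoms until the rules are satisfied. The values it invents can be named by skolem terms, whose nesting depth is called their *height*. For the skolem chase, height behaves simply: a rule set either has an infinite chase on some database, or has one height bound for all databases. The reason is that a single *critical database*, in which every relation is full, is the worst input (Marnette 2009).

Karimi, Zhang and You (2020) study both of these notions for the restricted chase, which applies a rule only when its head is not yet satisfied. They define *$\delta$-bounded* rule sets, whose heights are bounded independently of the database, and they introduce *restricted critical databases* to analyze them. In this setting, however, a terminating rule set need not be bounded. This suggests the following question.

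> How close to bounded can an unbounded rule set be? Equivalently, for a fixed rule set, how large may a database have to be before the chase can reach height $d$?

The full database gives no information here. Consider the rule

$$E(x,y)\rightarrow\exists z\,E(y,z).$$

If $E$ is full, then the rule is already satisfied. Now choose a set $S$ of constants at random and delete every atom $E(a,b)$ with $a\in S$. Unless $S$ is empty or contains all the constants, the restricted chase of the remaining database is infinite. We show that random holes of this kind expose the attainable heights of every single-head rule set, and we determine how many constants are needed.

Write $H_R(n)$ for the supremum of the heights that the restricted chase of $R$ can reach, in any order, from databases with at most $n$ constants besides those of $R$. Let $m\ge2$ bound the number of frontier variables of every *generating* rule, that is, every rule with an existential variable. Our contributions are the following.

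1. **Random critical databases.** Fix a single-head rule set. If some database reaches height $d$, then a random database with $2^{2^{O(d\,m^d)}}$ constants does so with probability bounded away from zero. The probability tends to one if the rules have no constants and no generating rule has an empty frontier (Theorem 5).
2. **A gap.** For single-head $R$, either $H_R$ is bounded or $H_R(n)\ge(1-o(1))\log_m\log\log n$ (Theorem 6).
3. **Tightness.** For every $m\ge2$, some all-instance terminating single-head rule set has $H_R(n)=\log_m\log\log n+O(1)$ (Theorem 7). So both the three logarithms and the leading constant are optimal.
4. **No gap for two head atoms.** For every computable, nondecreasing, unbounded $g$, some rule set with at most two atoms per head has unbounded $H_R$ and $H_R(n)\le g(n)+2$ (Theorem 11).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the gap, Section 5 proves its tightness, and Section 6 treats multi-head rules. Sections 7 and 8 discuss consequences and open questions.

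## 2 Preliminaries

A *rule* $r$ has the form $\phi(\mathbf x,\mathbf y)\rightarrow\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. Its *body* $\phi$ and *head* $\psi$ are conjunctions of atoms over variables and constants. The *frontier* $\mathbf x$ consists of the variables occurring in both. The rule is *single-head* if $\psi$ is one atom. It is *generating* if $\psi$ contains an existential variable, and *Datalog* otherwise. Rule sets are finite, and $C$ denotes the set of constants of the rule set $R$ under consideration.

Skolemization replaces each $z\in\mathbf z$ by $f_z(\mathbf x)$, with distinct symbols for distinct rules and variables. *Ground terms* are built from constants and skolem symbols, and those that are not constants are *nulls*. Constants have height $0$, and $ht(f(t_1,\dots,t_j))=1+\max_i ht(t_i)$, where $\max\emptyset=0$. An *instance* is a set of ground atoms over the predicates of $R$. A *database* is a finite instance without nulls. Logarithms without a subscript have base two.

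### 2.1 The Restricted Chase and Its Height Function

A *trigger* on an instance $I$ is a pair $(r,h)$, where $h$ is a homomorphism from the body of $r$ to $I$. It is *active* if no extension of $h$ maps the head of $r$ into $I$. Its *result* is the image under $h$ of the skolemized head. A *derivation* from a database $D$ is a finite sequence $D=I_0,I_1,\dots,I_k$ in which each step adds the result of an active trigger.

A *restricted chase sequence* continues in this way until no trigger is active, or forever with no trigger remaining active forever. Every derivation extends to such a sequence, by treating triggers in first-in, first-out order. We call $R$ *all-instance terminating* if all its restricted chase sequences, from all databases, are finite.

**Definition 1.** A database *reaches height $d$* if some derivation from it contains a term of height at least $d$. The *height function* $H_R(n)\in\mathbb N\cup\{\infty\}$ is the supremum of the heights reached by databases with at most $n$ constants outside $C$. We call $R$ *bounded* if $\sup_n H_R(n)<\infty$.

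Thus $R$ is $\delta$-bounded under the restricted chase, in the sense of Karimi et al. (2020), exactly when $\sup_nH_R(n)\le\delta(\|R\|)$, where $\|R\|$ is the size of $R$.

If $H_R(n)$ is finite for every $n$, then $R$ is all-instance terminating. Indeed, each step adds an atom, and there are only finitely many atoms of bounded height over finitely many constants.

### 2.2 A Concrete Example

**Example 1.** Let $\bot$ be a constant. For $b\in\{0,1\}$, take the rules

$$P(x)\rightarrow M_b(x,\bot),\qquad M_{1-b}(x,\bot)\rightarrow\exists z\,M_b(x,z).$$

From $\{P(c)\}$, a derivation can put a null into $M_0(c,\cdot)$ or into $M_1(c,\cdot)$. It cannot do both, because the atom that enables one generating rule satisfies the head of the other. The order of application therefore chooses one bit for $c$.

Section 4 shows that independent binary choices suffice to describe what a single-head chase can derive. Section 5 uses this example as a memory cell.

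## 3 Previous Development and Related Work

*Bounded height.* Zhang, Zhang and You (2015) introduced $\delta$-boundedness for the skolem chase. For that chase, all-instance termination is equivalent to bounded height; see also Bourhis et al. (2019). Calautti, Gottlob and Pieris (2022) show that the height can depend on the database when the skolem chase terminates only on some inputs.

*Growth of the restricted chase.* Earlier work concerns fast growth. Krötzsch, Marx and Rudolph (2019) obtain non-elementary data complexity from terminating rule sets. Hanisch and Krötzsch (2024) give decidable criteria with multi-exponential bounds for Datalog-first strategies. Carral et al. (2025) show that all-instance termination is $\Pi^1_1$-complete. We know of no earlier result on the slowest possible unbounded growth.

*Small witnesses.* Restricted critical databases (Karimi et al. 2020) simulate a given sequence of rules, and their size is proportional to its length. Delivorias et al. (2021) decide whether a given number of breadth-first rounds suffices, by restricting a database to the ancestors of one derived atom. Neither argument bounds the database in terms of height alone, since recursive Datalog rules permit arbitrarily long derivations at a fixed height. For termination of single-head linear rules, one-atom databases suffice (Leclère et al. 2019).

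*Techniques we borrow.* Our blocking relation is essentially the stop relation of Gogacz, Marcinkowski and Pieris (2020), and Lemma 2 is a fixpoint counterpart of their chaseable sets. Lemma 3 is an existential pebble game argument in the style of Kolaitis and Vardi (1995). Lemma 4 is the usual estimate for extension axioms (Fagin 1976). Random structures were used to construct finite models by Gurevich and Shelah (1983), and recently for the guarded fragment by Fiuk (2026).

Our constructions use long orders built by iterated tupling (Calì, Gottlob and Pieris 2012), and a blocking constant in the spirit of the emergency brake of Krötzsch et al. (2019). Section 6 imitates the choice construct of logic programming (Saccà and Zaniolo 1990). The form of our main result recalls the gap between constant and $\log\log n$ space (Stearns, Hartmanis and Lewis 1965).

## 4 Random Critical Databases

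Throughout this section, $R$ is single-head and its generating rules have at most $m\ge2$ frontier variables. We fix a height $d\ge1$.

The proof first replaces the order of a derivation by a set of binary choices. It then shows that any sufficiently varied set of choices can imitate this one, and that a random set is sufficiently varied.

### 4.1 Plans and Their Closures

**Definition 2.** A *key* is a pair $\kappa=(r,\mathbf t)$, where $r$ is a generating rule and $\mathbf t$ is a tuple of ground terms for its frontier. We write $out(\kappa)$ for the skolemized head of $r$ instantiated with $\mathbf t$. An atom $\alpha$ *blocks* $\kappa$ if $\alpha\ne out(\kappa)$ and $\alpha$ is obtained from the head of $r$ by substituting $\mathbf t$ for the frontier and some ground terms for the existential variables.

A generating trigger $(r,h)$ has the key $\kappa=(r,h(\mathbf x))$. It is active on $I$ exactly when $I$ contains neither $out(\kappa)$ nor an atom blocking $\kappa$.

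The *support* $supp(e)$ of an atom, key or trigger $e$ is the set of constants outside $C$ that occur in it, including inside skolem terms. A *renaming* is an injective map between sets of constants outside $C$. It acts on every expression whose support lies in its domain, and it preserves heights.

**Lemma 1.** *For every key $\kappa$, $supp(out(\kappa))=supp(\kappa)$. If $\alpha$ blocks $\kappa$, then $supp(\kappa)\subseteq supp(\alpha)$. If a renaming $\pi$ is defined on $supp(\alpha)$, then the keys blocked by $\pi(\alpha)$ are exactly the images under $\pi$ of the keys blocked by $\alpha$.*

*Proof.* Every frontier variable occurs in the single head atom. So the terms of $\kappa$ are arguments of $out(\kappa)$ and of every atom blocking $\kappa$, and $out(\kappa)$ has no further constants outside $C$. Renamings preserve blocking. Applying this to $\pi$ and to $\pi^{-1}$ gives the last statement. ∎

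For a finite set $A$ of constants outside $C$, let $K(A)$ be the finite set of keys whose support lies in $A$ and whose terms have height less than $d$.

**Definition 3.** A *plan* over $A$ is a set $F\subseteq K(A)$. The database $D(A,F)$ consists of all atoms with arguments in $A\cup C$ that block no key of $F$. A trigger on $I$ with result $\alpha$ is *$F$-admissible* if

1. it is Datalog, or its key belongs to $F$; and
2. $out(\kappa)\in I$ for every $\kappa\in F$ blocked by $\alpha$.

Let $Cl^0(A,F)=D(A,F)$. Obtain $Cl^{i+1}(A,F)$ from $Cl^i(A,F)$ by adding the results of all $F$-admissible triggers on it. The *closure* $Cl(A,F)$ is the union of these stages.

A plan lists the keys that the chase is permitted to use, and condition 2 postpones any atom that would spoil one of them. Unlike activeness, admissibility is preserved when the instance grows. The closure is finite, since its terms have height at most $d$.

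**Lemma 2.**

*(a) For every plan $F$ over $A$, some derivation from $D(A,F)$ ends in $Cl(A,F)$.*

*(b) Let $I_0,\dots,I_k$ be a derivation whose constants lie in $A\cup C$ and whose terms have height at most $d$. Let $F$ be the set of keys of the generating triggers it applies. Then $I_k\subseteq Cl(A,F)$.*

*Proof.* (a) Start from $D(A,F)$ and apply, one at a time, admissible triggers whose results are new. This process ends in $Cl(A,F)$. It maintains the following invariant: if the current instance contains an atom blocking $\kappa\in F$, then it contains $out(\kappa)$. The invariant holds initially by the definition of $D(A,F)$, and condition 2 preserves it.

A Datalog trigger with a new result is active. A generating trigger that we apply has a key $\kappa\in F$ with $out(\kappa)$ absent. By the invariant, no present atom blocks $\kappa$, so this trigger is active too.

(b) The height assumption gives $F\subseteq K(A)$. Suppose that $\alpha\in I_i$ blocks $\kappa\in F$. No trigger with key $\kappa$ is active on $I_i$ or later, so $\kappa$ was used within the first $i$ steps. For $i=0$ this is impossible, which shows $I_0\subseteq D(A,F)$.

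If $\alpha$ is the atom added at step $i$, then $out(\kappa)\in I_i\setminus\{\alpha\}=I_{i-1}$. Hence every step is $F$-admissible, and $I_i\subseteq Cl^i(A,F)$ by induction. ∎

### 4.2 Simulation by Generic Plans

Let $w=v\,m^d$, where $v\ge1$ bounds the number of body variables of each rule. A term of height at most $d$ contains at most $m^d$ constants. So every trigger on a closure has a support of size at most $w$.

**Definition 4.** Let $F'$ be a plan over $B$, and let $*$ be a constant outside $B\cup C$. For $B_0\subseteq B$, put $K_*(B_0)=K(B_0\cup\{*\})\setminus K(B_0)$. We call $F'$ *generic* if, for every $B_0\subseteq B$ with $|B_0|<w$ and every $P\subseteq K_*(B_0)$, there is $b\in B\setminus B_0$ such that

$$P=\{\kappa\in K_*(B_0):\kappa[*\mapsto b]\in F'\}.$$

**Lemma 3.** *Let $F$ be a plan over $A$, and let $F'$ be a generic plan over $B$ that agrees with $F$ on $K(\emptyset)$. If $Cl(A,F)$ contains a term of height $d$, then so does $Cl(B,F')$.*

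*Proof.* Call a renaming $\pi:A_0\to B$, with $A_0\subseteq A$, *faithful* if

$$\kappa\in F\iff\pi(\kappa)\in F'\qquad\text{for all }\kappa\in K(A_0).$$

The empty renaming is faithful, and restrictions of faithful renamings are faithful. By genericity, a faithful renaming defined on fewer than $w$ constants extends faithfully to any further constant of $A$.

We prove the following by induction on $i$: if $\alpha\in Cl^i(A,F)$ and $\pi$ is faithful with domain $supp(\alpha)$, then $\pi(\alpha)\in Cl(B,F')$.

For $i=0$, the atom $\alpha$ blocks no key of $F$. By Lemma 1 and faithfulness, $\pi(\alpha)$ blocks no key of $F'$. Hence $\pi(\alpha)\in D(B,F')$.

For the inductive step, let $\alpha$ be the result of an $F$-admissible trigger $(r,h)$ on $Cl^i(A,F)$. The support of the trigger contains $supp(\alpha)$ and has size at most $w$. Extend $\pi$ to a faithful renaming $\pi'$ on that support. The induction hypothesis, applied to each body atom, shows that $(r,\pi'\circ h)$ is a trigger on $Cl(B,F')$. Its result is $\pi(\alpha)$.

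This trigger is $F'$-admissible. Condition 1 follows from faithfulness. For condition 2, a key of $F'$ blocked by $\pi(\alpha)$ has the form $\pi(\kappa)$, where $\kappa\in F$ is blocked by $\alpha$. Admissibility of $(r,h)$ gives $out(\kappa)\in Cl^i(A,F)$, and the support of this atom lies in $supp(\alpha)$. So $out(\pi(\kappa))=\pi(out(\kappa))\in Cl(B,F')$ by the induction hypothesis. This completes the induction.

Finally, let $\alpha\in Cl(A,F)$ contain a term of height $d$. It is the result of a trigger, so $|supp(\alpha)|\le w$. Extend the empty renaming to a faithful $\pi$ on $supp(\alpha)$. Then $\pi(\alpha)\in Cl(B,F')$ contains a term of height $d$. ∎

The simulation never maps more than $w$ constants at once. This is why the size of $A$ plays no role in what follows.

Let $s$ be the number of skolem symbols of $R$, and put

$$\gamma=w+|C|+s,\qquad L=\gamma^{2m^d},\qquad N_R(d)=4^{L},\qquad \varepsilon(n)=n^{\log n}e^{-\sqrt n/2}.$$

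We have $L\ge\max(w,16)$. Moreover, $\varepsilon(n)<1$ for $n\ge4^{16}$, and $\varepsilon(n)\to0$.

**Lemma 4.** *Let $|B|=n\ge N_R(d)$. Put each key of $K(B)\setminus K(\emptyset)$ into $F'$ independently with probability $1/2$. Then $F'$ is generic with probability at least $1-\varepsilon(n)$, whatever its part in $K(\emptyset)$.*

*Proof.* Let $T_j$ be the number of terms of height at most $j$ over $C$ and $w$ further constants. Then $T_0\le\gamma$ and

$$T_{j+1}\le w+|C|+sT_j^m\le\gamma T_j^m.$$

Since $m\ge2$, we get $\gamma T_{j+1}\le(\gamma T_j)^m$, and hence $\gamma T_j\le\gamma^{2m^j}$. There are at most $s$ generating rules. So for $|B_0|<w$,

$$|K_*(B_0)|\le sT_{d-1}^m\le(\gamma T_{d-1})^m\le L.$$

Fix $B_0$ and $P$. Each $b\in B\setminus B_0$ meets the requirement of Definition 4 with probability at least $2^{-L}$. Different constants $b$ concern disjoint sets of keys, so these events are independent. There are at most $n^w2^L$ pairs $(B_0,P)$. The probability of failure is therefore at most

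$$n^w\,2^L\exp\!\big(-(n-w)2^{-L}\big).$$

This is at most $\varepsilon(n)$, because $w\le L\le\frac12\log n$, $2^L\le\sqrt n$ and $n-w\ge n/2$. ∎

### 4.3 The Gap Theorem

Call a key *flat* if all its terms are constants.

**Definition 5.** Let $B$ consist of $n$ constants outside $C$. Choose each flat key over $B\cup C$ independently with probability $1/2$. The *random critical database* $\mathbf D_R(n)$ consists of all atoms with arguments in $B\cup C$ that block no chosen key.

This distribution does not depend on $d$. Let $e_R$ be the number of flat keys with empty support. Note that $e_R=0$ if $R$ has no constants and every generating rule has a nonempty frontier.

**Theorem 5.** *Let $R$ be single-head, and suppose that some database reaches height $d\ge1$. Then for every $n\ge N_R(d)$, the database $\mathbf D_R(n)$ reaches height $d$ with probability at least $2^{-e_R}(1-\varepsilon(n))$. In particular, $H_R(N_R(d))\ge d$.*

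*Proof.* Take a derivation that reaches height $d$, and stop it as soon as it does. A step raises the maximal height by at most one, so the last instance has height exactly $d$. By Lemma 2(b), there is a plan $F$ whose closure contains a term of height $d$.

Define a random plan $F'$ over $B$ as follows. On flat keys, use the choices that define $\mathbf D_R(n)$. On non-flat keys with empty support, copy $F$. On all remaining keys, toss further independent fair coins. An atom without nulls blocks only flat keys, so $D(B,F')=\mathbf D_R(n)$.

The plans $F$ and $F'$ agree on $K(\emptyset)$ with probability $2^{-e_R}$. Independently of this, $F'$ is generic with probability at least $1-\varepsilon(n)$. When both events occur, Lemmas 3 and 2(a) give a derivation from $\mathbf D_R(n)$ that reaches height $d$. ∎

**Theorem 6.** *Let $R$ be a single-head rule set whose generating rules have at most $m\ge2$ frontier variables. Then either $R$ is bounded or, for all sufficiently large $n$,*

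$$H_R(n)\ \ge\ \log_m\log\log n-\log_m\log\log\log n-O(1),$$

*where the constant depends only on $R$.*

*Proof.* There is $c\ge1$, depending only on $R$, such that for all $d\ge1$,

$$\log\log N_R(d)=1+2m^d\log\gamma\le c\,d\,m^d.$$

Put $\lambda=\log\log n$ and $d=\lfloor\log_m(\lambda/(c\log\lambda))\rfloor$. For large $n$ we have $1\le d\le\log\lambda$. Hence $c\,d\,m^d\le\lambda$, and so $N_R(d)\le n$. If $R$ is not bounded, some database reaches height $d$, and Theorem 5 gives $H_R(n)\ge d$. ∎

## 5 Single-Head Rule Sets of Slowest Growth

**Theorem 7.** *For every $m\ge2$ there is an all-instance terminating single-head rule set $R_m$, with one constant and at most $m$ frontier variables per generating rule, such that for all $n\ge4$,*

$$\lfloor\log_m\log\log n\rfloor\ \le\ H_{R_m}(n)\ \le\ \log_m\log\log(n+1)+4.$$

The idea is to demand a certificate before a term of height $k+1$ is created. The doubly exponentially many lower terms serve as the bit positions of a counter. Each value of the counter must be stored on its own database constant, and the certificate runs through all values.

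The main difficulty is that the database is arbitrary and may contain forged certificates. Only atoms that contain a null are certain to have been derived, so the proof relies on these alone.

### 5.1 The Rules

The only constant is $\bot$. The tuples $\mathbf a$ and $\mathbf x$ have length $m$, and $\mathrm{Node}(\mathbf a)$ abbreviates $\mathrm{Node}(a_1),\dots,\mathrm{Node}(a_m)$. There is a copy of each rule for all values of its indices $b,c\in\{0,1\}$ and $j\in\{1,\dots,m\}$.

The predicates Tup, Bit, Step, Succ, Add, Reach and Chk are *tagged*: they have $m$ additional arguments, which we do not display. In every rule these arguments are $\mathbf a$. The bodies of $r_7$–$r_{18}$ also contain the undisplayed atoms $\mathrm{Node}(\mathbf a)$.

The first group creates terms and memory cells.

$$\begin{array}{ll}
r_1:& G(\mathbf a,\bot,x)\rightarrow \mathrm{Node}(x)\\
r_2:& \mathrm{Dom}(p),\mathrm{Node}(x)\rightarrow M_b(p,x,\bot)\\
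r_3:& \mathrm{Dom}(p),\mathrm{Node}(x),M_{1-b}(p,x,\bot)\rightarrow\exists z\,M_b(p,x,z)\\
r_4:& \mathrm{Node}(\mathbf a),\mathrm{Node}(y)\rightarrow G(\mathbf a,y,\bot)\\
r_5:& \mathrm{Node}(\mathbf a),M_b(p,x,y)\rightarrow G(\mathbf a,y,\bot)\\
r_6:& \mathrm{Node}(\mathbf a),\mathrm{Chk}(a_1,a_1),\dots,\mathrm{Chk}(a_m,a_m)\rightarrow\exists z\,G(\mathbf a,\bot,z)
\end{array}$$

An atom $G(\mathbf a,y,\bot)$ acts as an assertion that $y\ne\bot$: if it is ever derived with $y=\bot$, then $r_6$ is disabled for $\mathbf a$. The second group uses these assertions to read terms and bits, and it orders the bit positions.

$$\begin{array}{ll}
r_7:& G(\mathbf x,\bot,v),G(\mathbf a,v,\bot)\rightarrow \mathrm{Tup}(\mathbf x,v)\\
r_8:& \mathrm{Dom}(p),M_b(p,x,y),G(\mathbf a,y,\bot)\rightarrow \mathrm{Bit}_b(p,x)\\
r_9:& \mathrm{Node}(t),\mathrm{Tup}(s,\dots,s,v)\rightarrow \mathrm{Step}(t,t,s,v)\\
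r_{10}:& \mathrm{Step}(t,u,s,v),\mathrm{Tup}(u,\dots,u,u'),\mathrm{Tup}(v,\dots,v,v')\rightarrow \mathrm{Step}(t,u',s,v')\\
r_{11}:& \mathrm{Step}(t,u,t,u'),\mathrm{Tup}(t,\dots,t,v)\rightarrow \mathrm{Succ}(t,u',t,v)\\
r_{12}:& \mathrm{Step}(t,u,t,u'),\mathrm{Succ}(t,u,y,y'),\mathrm{Tup}(x_1,\dots,x_{j-1},y,u,\dots,u,v),\\
&\quad \mathrm{Tup}(x_1,\dots,x_{j-1},y',t,\dots,t,v')\rightarrow \mathrm{Succ}(t,u',v,v')
\end{array}$$

The last group increments counters and assembles the certificate. Here $\oplus$ is addition modulo two.

$$\begin{array}{ll}
r_{13}:& \mathrm{Node}(u),\mathrm{Bit}_b(p,t),\mathrm{Bit}_{1-b}(q,t)\rightarrow \mathrm{Add}_b(t,u,p,q,t)\\
r_{14}:& \mathrm{Add}_c(t,u,p,q,x),\mathrm{Succ}(t,u,x,y),\mathrm{Bit}_b(p,y),\mathrm{Bit}_{b\oplus c}(q,y)\rightarrow \mathrm{Add}_{b\cdot c}(t,u,p,q,y)\\
r_{15}:& \mathrm{Add}_c(t,u,p,q,u)\rightarrow \mathrm{Reach}(t,u,p,q)\\
r_{16}:& \mathrm{Reach}(t,u,p,q),\mathrm{Reach}(t,u,q,q')\rightarrow \mathrm{Reach}(t,u,p,q')\\
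r_{17}:& \mathrm{Dom}(t),\mathrm{Node}(u)\rightarrow \mathrm{Chk}(t,u)\\
r_{18}:& \mathrm{Reach}(t,u,p,p),\mathrm{Tup}(t_1,\dots,t_m,t),\\
&\quad\bigwedge_{l=1}^m\big(\mathrm{Step}(t,u,t_l,u_l)\wedge\mathrm{Chk}(t_l,u_l)\big)\rightarrow \mathrm{Chk}(t,u)
\end{array}$$

The generating rules are $r_3$ and $r_6$, with frontiers $(p,x)$ and $\mathbf a$. Let $f$ be the skolem symbol of $r_6$. We call the nulls created by $r_6$ *$f$-nulls*.

For a ground term $t$, put $t^{(0)}=t$ and $t^{(i+1)}=f(t^{(i)},\dots,t^{(i)})$. Define lists $\Lambda_i(t)$ as follows. The list $\Lambda_0(t)$ has the single entry $t$. The list $\Lambda_{i+1}(t)$ consists of $t$, followed by all terms $f(x_1,\dots,x_m)$ with arguments from $\Lambda_i(t)$, in lexicographic order.

The entries of $\Lambda_i(t)$ are distinct, and each has $t$ as a subterm. The first entry is $t$ and the last is $t^{(i)}$. The length $\nu_i$ satisfies $\nu_0=1$ and $\nu_{i+1}=\nu_i^m+1$. By induction,

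$$2^{m^{i-1}}\le\nu_i\le2^{m^i-1}\qquad(i\ge1).\tag{1}$$

### 5.2 Every Certificate Needs Many Constants

**Lemma 8.** *Let $I$ occur in a derivation of $R_m$ from any database.*

*(a) If $G(\mathbf x,\bot,v)\in I$ contains a null and $v\ne\bot$, then $v=f(\mathbf x)$.*

*(b) Dom holds only for constants. Node holds only for constants and $f$-nulls. Every argument of a null in $I$ is a constant or an $f$-null.*

*(c) If $x$ is a null and $M_0(p,x,y),M_1(p,x,y')\in I$, then $y=\bot$ or $y'=\bot$.*

*Proof.* (a) The atom is not in the database, and $r_4,r_5$ put $\bot$ in the last position. So it was produced by $r_6$.

(b) Dom occurs in no head. The claim about Node follows from (a), since only $r_1$ derives Node. Every frontier variable of $r_3$ and $r_6$ occurs in a Dom or Node atom of the body.

(c) Otherwise both atoms were produced by $r_3$. As in Example 1, the body of the earlier application makes the later trigger inactive. ∎

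**Lemma 9.** *If a derivation from $D$ creates an $f$-null of height $k+1\ge2$, then Dom holds in $D$ for at least $2^{\nu_{k-1}}$ constants.*

*Proof.* Let the null be $f(\mathbf a)$, and let $I$ be the instance just before its creation. The trigger is active, so $G(\mathbf a,\bot,\bot)\notin I$.

In this proof, all tagged atoms are atoms of $I$ with tag $\mathbf a$. As $\mathbf a$ contains a null, none of them belongs to $D$. We may therefore argue by induction on the time at which they were derived.

**Claim 1.** *If $\mathrm{Tup}(\mathbf x,v)$ holds and one of $\mathbf x,v$ is a null, then $v=f(\mathbf x)$. For a null $x$, at most one of $\mathrm{Bit}_0(p,x)$ and $\mathrm{Bit}_1(p,x)$ holds, and each implies $\mathrm{Dom}(p)$.*

The assertions in the bodies of $r_7$ and $r_8$ force $v\ne\bot$ and $y\ne\bot$, respectively. Now apply Lemma 8(a) and (c).

**Claim 2.** *If $t,s$ are nulls and $\mathrm{Step}(t,u,s,v)$ holds, then $u=t^{(i)}$ and $v=s^{(i+1)}$ for some $i$.*

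This follows from Claim 1 by induction over $r_9$ and $r_{10}$.

**Claim 3.** *If $t$ is a null and $\mathrm{Succ}(t,u',v,v')$ holds, then $t$ is a subterm of $v$. If moreover $u'=t^{(i)}$ and $v$ is an entry of $\Lambda_i(t)$, then $v'$ is the next entry.*

Both rules for Succ have $\mathrm{Step}(t,u,t,u')$ in their bodies. By Claim 2, $u'=t^{(i)}$ implies $i\ge1$ and $u=t^{(i-1)}$. For $r_{11}$, the last two arguments of the head are $t$ and $f(t,\dots,t)$. These are the first two entries of $\Lambda_i(t)$.

For $r_{12}$, the induction hypothesis shows that $t$ is a subterm of $y$. So $y$ is a null, and Claim 1 gives

$$v=f(x_1,\dots,x_{j-1},y,u,\dots,u).$$

Thus $t$ is a proper subterm of $v$. If $v$ is an entry of $\Lambda_i(t)$, its arguments must then be entries of $\Lambda_{i-1}(t)$. By the induction hypothesis, $y'$ is the entry after $y$ in that list, and in particular a null. Claim 1 gives

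$$v'=f(x_1,\dots,x_{j-1},y',t,\dots,t).$$

As $u$ is the last and $t$ the first entry of $\Lambda_{i-1}(t)$, this is the lexicographic successor of $v$.

**Claim 4.** *If $t$ is a null and $\mathrm{Reach}(t,t^{(i)},p,p)$ holds, then Dom holds for at least $2^{\nu_i}$ constants.*

Let $x_1,\dots,x_{\nu_i}$ be the entries of $\Lambda_i(t)$. If $\mathrm{Bit}_{b_l}(p,x_l)$ holds for all $l\le j$, put $val_j(p)=\sum_{l\le j}b_l2^{l-1}$. By Claim 1 this is unambiguous.

We show that $\mathrm{Add}_c(t,t^{(i)},p,q,x)$ implies that $x=x_j$ for some $j$, that $val_j(p)$ and $val_j(q)$ are defined, and that

$$val_j(p)+1=val_j(q)+c\,2^j.$$

For $r_{13}$, this is the identity $b+1=(1-b)+2b$. For $r_{14}$, it follows from the induction hypothesis, Claim 3, and the identity $b+c=(b\oplus c)+2bc$.

Rule $r_{15}$ requires $x$ to be the last entry. Each pair $(p,q)$ that it produces therefore satisfies

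$$val_{\nu_i}(q)\equiv val_{\nu_i}(p)+1\pmod{2^{\nu_i}}.$$

The given Reach atom yields a nonempty closed walk of such pairs. Every residue occurs on this walk, and different residues belong to different constants. This proves the claim.

**Claim 5.** *If $t$ is an $f$-null of height $e$ and $\mathrm{Chk}(t,t^{(i)})$ holds, then Dom holds for at least $2^{\nu_{i+e-1}}$ constants.*

We use induction on $e$. Since $t$ is a null, the atom was produced by $r_{18}$. If $e=1$, apply Claim 4. If $e>1$, Claim 1 gives $t=f(t_1,\dots,t_m)$, and by Lemma 8(b) some $t_l$ is an $f$-null of height $e-1$. Claim 2 gives $u_l=t_l^{(i+1)}$. The induction hypothesis for $\mathrm{Chk}(t_l,u_l)$ yields the required bound.

To finish, some $a_l$ is an $f$-null of height $k$, and the body of $r_6$ contains $\mathrm{Chk}(a_l,a_l)$. Apply Claim 5 with $i=0$. ∎

### 5.3 Enough Constants Provide Every Certificate

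**Lemma 10.** *For every $d\ge1$, some database with $2^{\nu_d}+1$ constants reaches height $d$ under $R_m$.*

*Proof.* Let $o\neq\bot$ be a constant. The entries of $\Lambda_k(o)$ are exactly the terms of height at most $k$ built from $o$ and $f$. Take a new constant $p_S$ for every set $S$ of entries of $\Lambda_d(o)$. The database consists of $\mathrm{Node}(o)$, $\mathrm{Dom}(o)$, and all atoms $\mathrm{Dom}(p_S)$.

We create the nulls of $\Lambda_d(o)$ in order of nondecreasing height. Right after creating a null $x$, we derive $\mathrm{Node}(x)$ and initialize its memory as follows. For each $S$, let $b=1$ if $x\in S$, and $b=0$ otherwise. We derive $M_{1-b}(p_S,x,\bot)$ by $r_2$, and then put a null into $M_b(p_S,x,\cdot)$ by $r_3$. The latter trigger is active, because we make no other use of $r_2$ and $r_3$.

Suppose that the next null is $f(\mathbf a)$, of height $k+1$. All nulls of $\Lambda_k(o)$ have been created and initialized. Using $r_4$ and $r_5$, derive $G(\mathbf a,y,\bot)$ for every null $y$ present, and for no constant $y$. Then apply the Datalog rules $r_7$–$r_{18}$ exhaustively with tag $\mathbf a$. This produces the following atoms.

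- Rule $r_7$ gives $\mathrm{Tup}(\mathbf x,f(\mathbf x))$ for every $f(\mathbf x)$ in $\Lambda_k(o)$.
- Rule $r_8$ gives the chosen bit of each $p_S$ at every null of $\Lambda_k(o)$.
- Rules $r_9,r_{10}$ give $\mathrm{Step}(t,t^{(i)},s,s^{(i+1)})$ whenever $t^{(i)}$ and $s^{(i+1)}$ lie in $\Lambda_k(o)$.

Now let $t$ be a null of $\Lambda_k(o)$ with $ht(t)+i\le k$. All entries of $\Lambda_i(t)$ are nulls of $\Lambda_k(o)$. By induction on $i$, rules $r_{11},r_{12}$ give $\mathrm{Succ}(t,t^{(i)},x,y)$ for all consecutive entries $x,y$. Every bit pattern on $\Lambda_i(t)$ is carried by some $p_S$. Choosing one constant per pattern and incrementing cyclically, rules $r_{13}$–$r_{16}$ give $\mathrm{Reach}(t,t^{(i)},p,p)$ for some $p$.

It follows by induction on $ht(t)$ that $\mathrm{Chk}(t,t^{(i)})$ holds for every $t$ in $\Lambda_k(o)$ with $ht(t)+i\le k$. For $t=o$, use $r_{17}$. For $t=f(t_1,\dots,t_m)$, use $r_{18}$, noting that $ht(t_l)+i+1\le k$ for each $l$.

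In particular, all atoms $\mathrm{Chk}(a_l,a_l)$ hold. No atom $G(\mathbf a,\bot,\cdot)$ has been derived, so $r_6$ is active and creates $f(\mathbf a)$. ∎

*Proof of Theorem 7.* By (1), $2^{\nu_d}+1\le2^{2^{m^d}}$ for $d\ge1$. So Lemma 10 gives the lower bound.

For the upper bound, suppose that a database with at most $n$ constants besides $\bot$ produces a term of height $d\ge4$. By Lemma 8(b), one of the arguments of this term is an $f$-null of height $d-1$. Lemma 9 and (1) give

$$n+1\ \ge\ 2^{\nu_{d-3}}\ \ge\ 2^{2^{m^{d-4}}}.$$

Hence $d\le\log_m\log\log(n+1)+4$. In particular, $H_{R_m}(n)$ is finite for every $n$, so $R_m$ is all-instance terminating. ∎

**Remark 1.** The constant is not needed for triple-logarithmic growth. Replace $\bot$ by a variable, and add that variable as a last argument to every atom. A database then splits, according to the last argument, into parts that behave independently as databases for $R_m$. This enlarges each frontier by one and shifts $n$ by one.

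## 6 Rules with Two Head Atoms

A single head atom blocks only keys made from its own terms (Lemma 1). With two head atoms, one rule application can exclude arbitrarily many alternatives. The chase can then choose a function on the constants, and hence simulate a counter machine.

**Theorem 11.** *Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is an all-instance terminating rule set $R$, with one constant and at most two atoms per head, that is not bounded and satisfies $H_R(n)\le g(n)+2$ for all $n$.*

*Proof.* Let $\varphi(k)$ be the least $n$ with $g(n)\ge k$. This function is total, computable and nondecreasing. Hence it is computed by a deterministic counter machine with increment and test-and-decrement instructions (Minsky 1967). Started with $k$ in its first counter and zero in the others, the machine halts with $\varphi(k)$ in its first counter.

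Take the following rules, for $b\in\{0,1\}$. All arguments are now displayed.

$$\begin{array}{ll}
s_1:& G(a,\bot,x)\rightarrow\mathrm{Node}(x)\\
s_2:& \mathrm{Node}(a),\mathrm{Dom}(p),\mathrm{Dom}(q)\rightarrow\mathrm{Link}_b(a,p,q,\bot)\\
s_3:& \mathrm{Node}(a),\mathrm{Dom}(p),\mathrm{Dom}(q),\mathrm{Link}_b(a,p,q,\bot)\\
&\quad\rightarrow\exists z\ \mathrm{Used}_b(a,p),\mathrm{Link}_b(a,p,q,z)\\
s_4:& \mathrm{Link}_b(a,p,q,y)\rightarrow G(a,y,\bot)\\
s_5:& \mathrm{Node}(a),\mathrm{Dom}(q)\rightarrow G(a,q,\bot)\\
s_6:& \mathrm{Link}_0(a,p,q,y),\mathrm{Link}_1(a,q,p,y'),\\
&\quad G(a,y,\bot),G(a,y',\bot),G(a,q,\bot)\rightarrow\mathrm{Next}(a,p,q)\\
s_7:& \mathrm{Node}(a)\rightarrow\mathrm{Walk}(a,a,\bot)\\
s_8:& \mathrm{Walk}(a,x,p),G(y,\bot,x),\mathrm{Next}(a,p,q)\rightarrow\mathrm{Walk}(a,y,q)\\
s_9:& \mathrm{Walk}(a,x,p),\mathrm{Dom}(x)\rightarrow Q_{\mathrm{start}}(a,p,\bot,\dots,\bot)\\
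s_{10}:& \mathrm{Node}(a),Q_{\mathrm{halt}}(a,\mathbf p)\rightarrow\exists z\,G(a,\bot,z)
\end{array}$$

The tuple $\mathbf p$ has one variable per counter, and $\mathbf p[j/q]$ denotes $\mathbf p$ with $q$ in position $j$. If state $\sigma$ increments counter $j$ and moves to $\sigma'$, add

$$Q_\sigma(a,\mathbf p),\mathrm{Next}(a,p_j,q)\rightarrow Q_{\sigma'}(a,\mathbf p[j/q]).$$

If $\sigma$ moves to $\sigma'$ when counter $j$ is zero, and otherwise decrements it and moves to $\sigma''$, add

$$Q_\sigma(a,\mathbf p[j/\bot])\rightarrow Q_{\sigma'}(a,\mathbf p[j/\bot]),$$

$$Q_\sigma(a,\mathbf p),\mathrm{Next}(a,q,p_j)\rightarrow Q_{\sigma''}(a,\mathbf p[j/q]).$$

*Upper bound.* Consider a derivation from a database with at most $n$ constants besides $\bot$. Let $f$ be the skolem symbol of $s_{10}$. As in Lemma 8, $G(y,\bot,x)$ with $x$ a null implies $x=f(y)$. Also, Dom holds only for constants, and Node only for constants and $f$-nulls.

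Suppose that $s_{10}$ is applied to an instance $I$, with $a$ a null of height $k$. Then $G(a,\bot,\bot)\notin I$, and every atom of $I$ containing $a$ was derived.

For fixed $b$, $a$ and $p$, rule $s_3$ is applied at most once. Indeed, once $\mathrm{Used}_b(a,p)$ is present, the head of any further such trigger is satisfied by $z\mapsto\bot$. Moreover, every application of $s_6$ for $a$ so far had $y,y',q\ne\bot$, so both its Link atoms came from $s_3$.

Consequently, $\mathrm{Next}(a,\cdot,\cdot)$ is an injective partial function on constants, and its range omits $\bot$. Following it from $\bot$ gives a maximal path $\bot=c_0,c_1,\dots,c_\ell$ of distinct constants, with $\ell\le n$. No other Next edge for $a$ enters or leaves this path.

By induction, $\mathrm{Walk}(a,x,p)$ implies $p=c_j$ for some $j$ with $j+ht(x)\ge k$. To check this for $s_8$, note that either $x=f(y)$, or $x$ is a constant and already $j\ge k$. So $s_9$ produces only initial configurations with input $j\ge k$, where $c_j$ represents the number $j$.

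By another induction, every atom $Q_\sigma(a,\cdot)$ represents a configuration reached from such an input. The halting atom in the body of $s_{10}$ therefore gives

$$n\ge\ell\ge\varphi(j)\ge\varphi(k),$$

so $k\le g(n)$. Hence $f$-nulls have height at most $g(n)+1$, and the nulls of $s_3$ have height at most $g(n)+2$. All-instance termination follows.

*Unboundedness.* Given $d$, let $\ell$ bound all counter values in the runs on inputs $0,\dots,d-1$. Take distinct constants $\bot=c_0,\dots,c_\ell$ and the database

$$\{\mathrm{Node}(\bot),\mathrm{Dom}(c_0),\dots,\mathrm{Dom}(c_\ell)\}.$$

For $k=0,\dots,d-1$, proceed as follows with $a=f^k(\bot)$. For each $j<\ell$, apply $s_2$ and $s_3$ with $(b,p,q)=(0,c_j,c_{j+1})$ and with $(b,p,q)=(1,c_{j+1},c_j)$. These triggers of $s_3$ are active, since each produces a new Used atom. Apply $s_4$ to the new nulls only, and $s_5$ to $c_1,\dots,c_\ell$ only.

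Rule $s_6$ now gives the whole path. Rules $s_7$–$s_9$ give the initial configuration with input $k$, and the machine rules lead to a halting atom. No atom $G(a,\bot,\cdot)$ is present, so $s_{10}$ creates $f(a)$, and $s_1$ derives $\mathrm{Node}(f(a))$. After the last round, the derivation has reached height $d$. ∎

## 7 Discussion

*Slow growth implies boundedness.* To prove that a single-head rule set is bounded, it suffices by Theorem 6 to prove $H_R(n)=o(\log\log\log n)$, even along an infinite sequence of values of $n$. All its chase sequences then have polynomial length, since only polynomially many atoms have bounded height.

*The size of critical databases.* In the cost analysis of their membership procedure, Karimi et al. (2020) consider paths whose length is doubly exponential in the height bound. The corresponding restricted critical databases also have doubly exponential size. Theorem 7 shows that databases of this size cannot in general exhibit the attainable heights. For the fixed rule set $R_2$ and large $d$, none of them reaches height $d$, although larger databases do. By Theorem 5, one further exponential always suffices for single-head rules.

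*The order of rule application.* Our results concern the worst case over all orders, as does the definition of $\delta$-boundedness. Lemma 2 postpones Datalog rules, and so do the derivations in Sections 5 and 6. We make no claim about the Datalog-first chase.

## 8 Conclusion and Future Work

We determined how slowly the height of an unbounded restricted chase can grow. For single-head rule sets whose generating rules have at most $m\ge2$ frontier variables, the slowest rate is asymptotically $\log_m\log\log n$. A terminating rule set attains this rate, and full databases with random holes witness the lower bound for every such unbounded rule set. With two head atoms, no unbounded computable rate is a lower bound.

Three questions remain open here. The first is whether the lower-order term in Theorem 6 is necessary. The second is whether a gap exists for restricted forms of multi-head rules, such as those with heads $\exists z\,P(x,z),A(z)$ that arise from description logics. The third is whether any gap survives under the Datalog-first strategy.
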